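# A Simple Smooth Penalty Function That Is Exact with Probability One

Claude

*Autonomous unpublished manuscript*

A penalty function is simple if its value at $x$ depends on the problem only through the values of the objective and the constraints at $x$. We construct a simple penalty function, with one additional variable and a preset number $w$, that is everywhere as smooth as the data. Suppose that the data are continuous and that each local minimizer satisfies a weak growth condition, which follows from the Mangasarian–Fromovitz condition and is automatic for analytic data. Then, for all $w$ outside a problem-dependent set of Hausdorff dimension zero, the local minimizers of the penalty function project precisely onto those of the problem. For polynomial data with rational coefficients, $w=e$ always works. We also show that exceptions are unavoidable: on a family of convex quadratic programs, every $C^1$ simple penalty function with finitely many additional variables is exact only on a meagre set. For almost every program on which it is exact, it also has stationary points that are not KKT points.

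## 1. Introduction

An exact penalty function replaces a constrained problem by a single unconstrained one with the same minimizers. Ideally it is also smooth, and *simple* in the sense of Liu and Zhao [1]: it contains the values of the problem functions but not their derivatives or multipliers. The traditional simple functions have the form

$$f(x)+\sigma p(x),\tag{1}$$

where $p\ge 0$ vanishes on the feasible set. If $p$ is differentiable, a feasible minimizer of (1) must satisfy $\nabla f=0$. Exact functions of this form, such as the $l_1$ penalty function, are therefore nonsmooth [2, 3]. Differentiable exact penalty functions have been known since Fletcher [4] (see also [5, 6]), but they contain the gradients of the data and rely on linear independence conditions.

Huyer and Neumaier [7] tried to obtain all three properties by adding a variable $\varepsilon$ that controls the penalty terms. Liu and Zhao [1] gave two functions of this type, for equality and for inequality constraints. They stressed the *reverse property*, namely that local minimizers of the penalty function should be local minimizers of the problem. All these functions are smooth on their domains for $\varepsilon\ne0$. Their minimizers, however, lie at $\varepsilon=0$, where they are discontinuous. Dolgopolik [8] showed that minimizing the basic function of this type over $\varepsilon$ gives back a nonsmooth function (1). To our knowledge, no simple penalty function has been given that is exact and differentiable at the solutions, unless the optimal value or a multiplier is supplied in advance.

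In this paper we show that such a function exists for almost all problems and cannot exist for all.

In Section 2 we construct a simple penalty function with one additional variable and a preset number $w$. It is bounded below, and it is $C^\infty$ when the data are. We assume only continuity and a weak growth condition at the local minimizers, so analytic problems need no constraint qualification. For almost every $w$, the local minimizers correspond in both directions for every $\sigma>0$. If the nearly feasible points form a compact set, the global minimizers correspond for large $\sigma$.

In Section 3 we remove the additional variable. This result holds for sufficiently smooth data, large $\sigma$ and almost every $w$, on a compact set where the extended Mangasarian–Fromovitz condition is satisfied.

In Section 4 we prove that the restrictions of our construction are shared by all simple $C^1$ penalty functions. In particular, exactness here concerns minimizers and cannot be extended to stationary points. Our results settle a question of existence, and we do not propose them as a numerical method.

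Our starting point is an idea underlying Morrison's method [9] and the objective penalty functions of [10]: a smooth penalty term can be exact if $f$ is first passed through a function that is flat at the optimal value. That value is unknown. We therefore build one function that is strictly increasing in $f$ and yet, once $\varepsilon$ is small, is flat at almost any given value. The use of a random preset parameter follows the probability-one homotopy methods [11]. The device of letting unwanted minimizers escape along an additional variable is known from [12, 13].

## 2. A Simple Smooth Exact Penalty Function for Equality and Inequality Constrained Optimization Problems

We consider the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad F(x)=0,\ \ g(x)\le0,\tag{2}$$

where $f:\mathbb R^n\to\mathbb R$, $F:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are continuous. Its feasible set is $\mathcal F$, and $L(P)$ is its set of local minimizers.

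Let $\varphi(s)=e^{-1/s}$ for $s>0$ and $\varphi(s)=0$ for $s\le0$. We measure the constraint violation by

$$v(x)=\max_{i,j}\{0,|F_i(x)|,g_j(x)\},\qquad \Delta(x)=\|F(x)\|^2+\sum_{j=1}^m\varphi(g_j(x)).\tag{3}$$

Both functions vanish exactly on $\mathcal F$. Since $s^2\ge\varphi(s)$, we have $\Delta\ge\varphi(v)$.

The function
$$H(s)=\frac{\varphi(1+s)}{\varphi(1+s)+\varphi(-s)}$$
is $C^\infty$. It equals $0$ for $s\le-1$ and $1$ for $s\ge0$, and $H'>0$ on $(-1,0)$.

For a rational number $r=p/q$ in lowest terms with $q\geq1$, let $h(r)=|p|+q$ be its height. At most $2k$ rationals have height $k$. Let $\exp_k$ be the $k$th iterate of $\exp$, and put $T_k=\exp_k(1)$, with $T_0=1$. For $t\in\mathbb R$ and $\varepsilon>0$ define

$$\Psi(t,\varepsilon)=\sum_{r\in\mathbb Q}\frac1{T_{h(r)}}\,H\!\left(\frac{2^{h(r)}(t-r)}{\varepsilon}\right),\qquad \psi(t)=\sum_{r\in\mathbb Q,\ r\le t}\frac1{T_{h(r)}}.\tag{4}$$

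These functions do not depend on the problem. Our penalty function is

$$P_\sigma(x,\varepsilon)=\Psi\big(f(x)+w,\varepsilon\big)+(\sigma+\varepsilon)\,\Delta(x),\tag{5}$$

where $\sigma>0$ is the penalty parameter and $w\in\mathbb R$ is preset. The penalty problem is to minimize $P_\sigma$ over the open set $\mathbb R^n\times(0,\infty)$. Taking $\ln\varepsilon$ as the variable turns it into a problem on all of $\mathbb R^{n+1}$.

We first discuss smoothness. For $c>0$, we call $t$ *$c$-admissible* if

$$|t-r|\ge c\,2^{-h(r)}\quad\text{for all } r\in\mathbb Q,\tag{6}$$

and *admissible* if this holds for some $c$. Every irrational number that is not a Liouville number is admissible.

**Lemma 1.** *(a) $\Psi$ is positive, bounded and $C^\infty$, with $\partial_\varepsilon\Psi\ge0$ and $\Psi(t,\varepsilon)\ge\psi(t)>0$. Both $\Psi$ and $\psi$ are strictly increasing in $t$.*

*(b) If $t$ is $c$-admissible, then $\Psi(t,\varepsilon)=\psi(t)$ for $0<\varepsilon\le c$. Moreover, for each $k$ and all sufficiently small $s>0$,*

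$$\psi(t)-\psi(t-s)\le \frac1{\exp_k(1/s)}.\tag{7}$$

*(c) The set of numbers that are not admissible has Hausdorff dimension zero.*

*Proof.* Since $T_{k-1}\ge2^{k-1}$ and $T_k=e^{T_{k-1}}$, the constant $C_j=\sum_{k\ge1}2k\,2^{jk}\,T_{k-1}/T_k$ is finite for each $j\ge0$. Hence

$$\sum_{h(r)\ge M}\frac{2^{jh(r)}}{T_{h(r)}}\le\frac{C_j}{T_{M-1}},\qquad M\ge1.\tag{8}$$

(a) Each derivative of $(\xi,\varepsilon)\mapsto H(\xi/\varepsilon)$ is bounded when $\varepsilon$ stays in a compact subset of $(0,\infty)$. On such a set, the derivatives of order $j$ of the $r$th term of $\Psi$ are therefore $O(2^{jh(r)}/T_{h(r)})$. By (8), $\Psi$ is bounded and $C^\infty$, and it can be differentiated term by term.

Each term is nondecreasing in $t$. It is also nondecreasing in $\varepsilon$, because $H'$ vanishes at nonnegative arguments. The terms with $r\le t$ equal $1/T_{h(r)}$, so $\Psi\ge\psi>0$. If $t<t'$, a rational $r\in(t,t')$ contributes strictly more at $t'$ than at $t$, in both sums.

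(b) If $r>t$ and $\varepsilon\le c$, the argument of $H$ in (4) is at most $-1$. Thus $\Psi(t,\varepsilon)=\psi(t)$.

For $0<s<c$, put $M=\lceil\log_2(c/s)\rceil$. By (6), every rational in $(t-s,t]$ has height at least $M$, so $\psi(t)-\psi(t-s)\le C_0/T_{M-1}$. For small $s$ we have $T_{M-k-2}\ge2^M/c\ge1/s$, and hence
$$T_{M-1}\ge\exp_{k+1}(1/s)\ge C_0\exp_k(1/s).$$
This gives (7).

(c) An irrational number that is not admissible lies in infinitely many of the intervals $|t-r|<2^{-h(r)}$. For every $a>0$, the sum of the $a$th powers of their lengths is at most $\sum_k2k\,2^{(1-k)a}<\infty$. The rationals are countable, so (c) follows. □

By Lemma 1(a), $P_\sigma$ is positive everywhere. It is $C^\nu$ on its whole domain whenever $f,F,g$ are $C^\nu$, for $1\le\nu\le\infty$.

We now turn to exactness. We call $x^*\in L(P)$ *tame* if there are an integer $k$ and a neighborhood of $x^*$ in which

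$$v(x)\ge\frac1{\exp_k(1/s)}\quad\text{whenever } s=f(x^*)-f(x)>0.\tag{9}$$

For comparison, local exactness of the $l_1$ penalty function requires $v(x)\ge \text{const}\cdot s$.

**Lemma 2.** *A point $x^*\in L(P)$ is tame in each of the following cases.*

*(a) Near $x^*$, $f$ is Lipschitz and $\operatorname{dist}(x,\mathcal F)\le Cv(x)^\gamma$ for some $C,\gamma>0$. This includes $C^1$ data satisfying the Mangasarian–Fromovitz condition at $x^*$.*

*(b) The restrictions of $f,F,g$ to a closed ball around $x^*$ are definable in the structure $\mathbb R_{\rm an,exp}$. This includes real analytic data and continuous semialgebraic data.*

*Proof.* (a) Comparing $x$ with a nearest feasible point gives $s\le C'v(x)^\gamma$ near $x^*$. Hence $1/v(x)\le(C'/s)^{1/\gamma}\le e^{1/s}$ for small $s$, and $s$ is small when $x$ is close to $x^*$. The Mangasarian–Fromovitz condition gives the error bound with $\gamma=1$ by Robinson's theorem [14].

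(b) Take the ball $U$ so small that $x^*$ minimizes $f$ on $U\cap\mathcal F$. For $z>0$ let
$$\rho(z)=\sup\{1/v(x): x\in U,\ f(x)\le f(x^*)-1/z\},$$
with $\sup\emptyset=0$. The supremum is over a compact set of infeasible points, so $\rho$ is finite. It is also definable. By [15, Section 9], a function of one variable definable in $\mathbb R_{\rm an,exp}$ is bounded by some $\exp_k$ for all large arguments. Taking $z=1/s$ gives (9) near $x^*$. □

The following minorant of $P_\sigma$ will be used throughout:

$$\ell_\sigma(x)=\psi(f(x)+w)+\sigma\Delta(x)\le P_\sigma(x,\varepsilon).\tag{10}$$

By Lemma 1(b), equality holds if $x$ is feasible, $f(x)+w$ is $c$-admissible and $\varepsilon\le c$.

**Lemma 3.** *Let $x^*\in L(P)$ be tame, let $f(x^*)+w$ be admissible, and let $\sigma>0$. Then $\ell_\sigma(x)\ge\ell_\sigma(x^*)$ near $x^*$, with equality only if $x\in\mathcal F$ and $f(x)=f(x^*)$.*

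*Proof.* If $f(x)\ge f(x^*)$, the assertion follows from the strict monotonicity of $\psi$. Otherwise let $s=f(x^*)-f(x)>0$, which is small when $x$ is near $x^*$. By (9),
$$\Delta(x)\ge e^{-1/v(x)}\ge \frac1{\exp_{k+1}(1/s)}.$$
Applying (7) with $k+2$ in place of $k$, we obtain for small $s$
$$\ell_\sigma(x)-\ell_\sigma(x^*)\ge\frac{\sigma}{\exp_{k+1}(1/s)}-\frac1{\exp_{k+2}(1/s)}>0.\qquad\square$$

**Theorem 4.** *Let $f,F,g$ be continuous.*

*(a) For all $w$ and $\sigma>0$, if $(x^*,\varepsilon_*)$ is a local minimizer of $P_\sigma$, then $x^*\in L(P)$.*

*(b) If $x^*\in L(P)$ is tame and $f(x^*)+w$ is $c$-admissible, then $(x^*,\varepsilon)$ is a local minimizer of $P_\sigma$ for all $\sigma>0$ and $0<\varepsilon\le c$.*

*(c) Suppose that every point of $L(P)$ is tame. Then, for all $w$ outside a set of Hausdorff dimension zero and all $\sigma>0$,*

$$L(P)=\{x:\ (x,\varepsilon)\text{ is a local minimizer of }P_\sigma\text{ for some }\varepsilon>0\}.\tag{11}$$

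*(d) If $f,F,g$ are polynomials with rational coefficients, then (11) holds for $w=e$ and all $\sigma>0$.*

*Proof.* (a) At the minimizer,
$$0=\partial_\varepsilon P_\sigma=\partial_\varepsilon\Psi+\Delta(x^*).$$
Both terms are nonnegative, so $x^*\in\mathcal F$. For feasible $x$ near $x^*$ we then have $\Psi(f(x)+w,\varepsilon_*)\ge\Psi(f(x^*)+w,\varepsilon_*)$. Strict monotonicity gives $f(x)\ge f(x^*)$.

(b) For $x$ near $x^*$ and any $\varepsilon'>0$, (10) and Lemma 3 give
$$P_\sigma(x,\varepsilon')\ge\ell_\sigma(x)\ge\ell_\sigma(x^*)=P_\sigma(x^*,\varepsilon).$$

(c) Each element of $f(L(P))$ is the minimum of $f$ on the intersection of $\mathcal F$ with a ball of rational center and radius. So $f(L(P))$ is countable. By Lemma 1(c), all elements of $f(L(P))+w$ are admissible unless $w$ lies in a countable union of sets of dimension zero. Now apply (a) and (b).

(d) All local minimizers are tame by Lemma 2(b). By the Tarski–Seidenberg theorem, the countable set $f(L(P))$ is semialgebraic over $\mathbb Q$, so it consists of finitely many algebraic numbers. It remains to show that $\alpha+e$ is admissible for every real algebraic $\alpha$.

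We use the classical transcendence measure of $e$ [16]: for each $d$ there are $c,\kappa>0$ such that $|R(e)|\ge c\|R\|^{-\kappa}$ for every nonzero $R\in\mathbb Z[X]$ of degree at most $d$. Here $\|R\|$ is the largest modulus of a coefficient.

Let $A\in\mathbb Z[X]$ have degree $d\ge1$ and vanish at $\alpha$. Let $r=p/q$ have height $h$, with $|\alpha+e-r|\le1$. Then $R(X)=q^dA(r-X)$ is a nonzero integer polynomial, and
$$\|R\|\le Ch^d,\qquad |R(e)|=q^d|A(r-e)-A(\alpha)|\le Ch^d|\alpha+e-r|,$$
where $C$ does not depend on $r$. Hence $|\alpha+e-r|\ge c'h^{-d(\kappa+1)}$, which implies (6). □

**Theorem 5.** *Let $f,F,g$ be continuous, let $\mathcal F\ne\emptyset$, and let $\{v\le\delta\}$ be compact for some $\delta>0$. Let $f^*$ be the optimal value and $S$ the set of global minimizers of $(P)$. Suppose that the points of $S$ are tame and that $f^*+w$ is $c$-admissible. Then, for all sufficiently large $\sigma$, every point of $S\times(0,c]$ is a global minimizer of $P_\sigma$, and every global minimizer $(x,\varepsilon)$ of $P_\sigma$ has $x\in S$.*

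*Proof.* Put $t=f^*+w$. By (10) and its equality case, it suffices to show that

$$\ell_\sigma(x)>\psi(t)\quad\text{for all }x\notin S.\tag{12}$$

This is clear when $f(x)\ge f^*$. By Lemma 3 with $\sigma=1$, it also holds on an open set $U\supset S$, for all $\sigma\ge1$.

The set $\{x\notin U: f(x)\le f^*,\ v(x)\le\delta\}$ is compact and contains no feasible point. Also $\Delta\ge\varphi(\delta)$ wherever $v>\delta$. Thus $\Delta\ge\delta_1>0$ at all the remaining points, and (12) holds there once $\sigma\delta_1\ge\psi(t)$. □

Theorems 4 and 5 show that, under their assumptions, the simple smooth function (5) is exact with probability one when $w$ is drawn from a distribution with a density. Its minimizers lie in the open region where it is smooth. Its minimum value is $\psi(f^*+w)$, and $f^*$ is recovered by evaluating $f$ at a minimizer.

## 3. A Simple Smooth Exact Penalty Function without the Additional Variable

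In (5), infeasible local minimizers are excluded because $\varepsilon$ can always be decreased. For regular problems this device is not needed. We consider the function of $x$ alone

$$p_\sigma(x)=\Psi\big(f(x)+w,1/\sigma\big)+\sigma^2\Delta(x).\tag{13}$$

Write $G=(F,g)$. The extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds at $x$ if no nonzero $\mu=(\mu^F,\mu^g)$ with

$$\mu^g_j\ge0,\qquad \mu^g_jg_j(x)\ge0,\qquad j=1,\dots,m,\tag{14}$$

satisfies $\sum_i\mu_i\nabla G_i(x)=0$. For equality constraints alone this is the full rank condition of [1]. For inequality constraints alone it is the dual form of the EMFCQ used there.

We use the following case of Yomdin's quantitative Sard theorem [17]. If $\Lambda$ is a real $C^\nu$ function on a closed ball in $\mathbb R^N$, there is a constant $C$ such that, for $0<\eta<1$, the set $\{\Lambda(z):\|\nabla \Lambda(z)\|\le\eta\}$ can be covered by at most $C\eta^{-N/\nu}$ intervals of length $\eta$.

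**Theorem 6.** *Let $f,F,g$ be $C^\nu$ for an integer $\nu>n+l+m$, and let EMFCQ hold at every point of a compact set $K$. Then for almost every $w$ there is $\sigma_0$ such that, for all $\sigma\ge\sigma_0$, a point of $K$ is a local minimizer of $p_\sigma$ if and only if it belongs to $L(P)$.*

*Proof.* By compactness there is $\kappa>0$ such that $\|\sum_i\mu_i\nabla G_i(x)\|\ge\kappa\|\mu\|$ whenever $x\in K$ and (14) holds. Put $R=\max_K\|\nabla f\|/\kappa$.

For each index set $I$ containing all the equality constraints, consider
$$\Lambda_I(x,\lambda)=f(x)+\sum_{i\in I}\lambda_iG_i(x)$$
on a closed ball containing $K\times\{\|\lambda\|\le R\}$. For $\eta\ge0$, let $Z(\eta)$ be the set of numbers within distance $\eta$ of a value of some $\Lambda_I$ at a point of its ball where $\|\nabla \Lambda_I\|\le\eta$. These compact sets decrease to $Z(0)$ as $\eta\downarrow0$. By Yomdin's theorem, $Z(\eta)$ has measure $O(\eta^a)$, where $a=1-(n+l+m)/\nu>0$.

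Since $\sum_r2^{-ah(r)}<\infty$, the Borel–Cantelli lemma shows that almost every $w$ has two properties:

- $r-w\notin Z(2^{-h(r)})$ for all but finitely many rationals $r$;
- $r-w\notin Z(0)$ for every rational $r$.

For such $w$ there is $c\in(0,1]$ with

$$r-w\notin Z\big(c\,2^{-h(r)}\big)\quad\text{for all }r\in\mathbb Q.\tag{15}$$

Let $x^*\in K\cap L(P)$. It is tame by Lemma 2(a), and it has a KKT multiplier of norm at most $R$. So $f(x^*)$ is a critical value of $\Lambda_I$, where $I$ is the active set. By (15), $f(x^*)+w$ is $c$-admissible. For $\sigma\ge1/c$ we have $p_\sigma\ge\ell_{\sigma^2}$ with equality at $x^*$. By Lemma 3, $x^*$ is a local minimizer of $p_\sigma$.

Conversely, a feasible local minimizer of $p_\sigma$ lies in $L(P)$, by the strict monotonicity of $\Psi$. It remains to show that, for large $\sigma$, $p_\sigma$ has no infeasible stationary point in $K$.

Suppose that $x$ is such a point. Put
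$$t=f(x)+w,\qquad \alpha=\sigma^{-2}\partial_t\Psi(t,1/\sigma),\qquad \mu=\big(2F(x),\varphi'(g_1(x)),\dots,\varphi'(g_m(x))\big).$$
Then $\mu\ne0$ satisfies (14), and

$$\alpha\nabla f(x)+\sum_i\mu_i\nabla G_i(x)=0.\tag{16}$$

Hence $\alpha>0$, and $\lambda=\mu/\alpha$ satisfies $\|\lambda\|\le R$.

Since $\alpha>0$, some rational $r$ satisfies $0<r-t<2^{-h(r)}/\sigma$. Choose one of least height $h$. Only terms of height at least $h$ contribute to $\partial_t\Psi$, so (8) gives
$$\alpha\le \frac{C_1\max H'}{\sigma T_{h-1}}.$$
We also have $\varphi(v(x))\le C\|\mu\|\le CR\alpha$ on $K$, because $\varphi(s)\le s$ and $\varphi(s)=s^2\varphi'(s)$ for $s>0$. Taking logarithms, we find that for $\sigma$ above a threshold independent of $x$,
$$\frac1{v(x)}\ge\ln T_{h-1}+\tfrac12\ln\sigma.$$
Therefore

$$v(x)\le\omega(\sigma)\,2^{-h},\qquad\text{where }\ \omega(\sigma)=\sup_{k\ge1}\frac{2^k}{\ln T_{k-1}+\frac12\ln\sigma}.\tag{17}$$

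Since $2^k/\ln T_{k-1}\to0$ as $k\to\infty$, we have $\omega(\sigma)\to0$ as $\sigma\to\infty$.

Let $I$ consist of the equality constraints and the inequality constraints violated at $x$. Then $\lambda$ is supported on $I$, and (16) says that $\nabla_x\Lambda_I(x,\lambda)=0$. It follows that
$$\|\nabla \Lambda_I(x,\lambda)\|\le\sqrt{l+m}\;v(x),\qquad |r-w-\Lambda_I(x,\lambda)|\le\frac{2^{-h}}\sigma+R\sqrt{l+m}\;v(x).$$
By (17), both right-hand sides are at most $c\,2^{-h}$ once $\sigma$ exceeds a threshold independent of $x$. This contradicts (15). □

The threshold in Theorem 6 serves all local minimizers in $K$ at once, even if there are infinitely many. Under the assumptions of Theorem 5, inequality (12) also shows that $S$ is the set of global minimizers of $p_\sigma$ for large $\sigma$. Thus the classical obstruction to smooth exactness comes from the additive form (1).

## 4. Limitations of Simple Smooth Exact Penalty Functions

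Our construction has exceptional values of $w$, is not additive in $f$, and is not analytic. It also has many stationary points: by Lemma 1, all derivatives of $\Psi$ vanish at $(t,\varepsilon)$ when $t$ is $c$-admissible and $\varepsilon\le c$. We now show that none of these features can be avoided.

Let $1\le m<n$ and write $x=(u,z)\in\mathbb R^m\times\mathbb R^{n-m}$. For $\theta=(a,t,\lambda)$ in $\Theta=\mathbb R^{n-m}\times\mathbb R\times(0,\infty)^m$, consider the convex quadratic program

$$\min\ f_\theta(x)=t-\lambda^Tu+\|z-a\|^2\quad\text{s.t.}\quad u=0.\tag{18}$$

Everything below applies equally to the constraint $u\le0$. The only local minimizer is $x_\theta=(0,a)$. It satisfies the linear independence and second-order sufficient conditions.

The constraint values are coordinates of $x$. A simple penalty function with $d\ge0$ additional variables therefore takes, on this family, the form

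$$Q_\theta(x,y)=\Phi\big(x,y,f_\theta(x)\big),\qquad y\in Y,\tag{19}$$

where $Y\subset\mathbb R^d$ is open and $\Phi(x,y,\tau)$ does not depend on $\theta$. Let $E$ be the set of $\theta$ for which $Q_\theta$ is exact, meaning that the set of $x$-components of its local minimizers is $\{x_\theta\}$.

**Theorem 7.** *Let $\Phi:\mathbb R^n\times Y\times\mathbb R\to\mathbb R$ be $C^1$.*

*(a) $E$ is meagre in $\Theta$.*

*(b) If $\Phi$ is real analytic, then $E$ has measure zero.*

*(c) If $\partial_\tau\Phi$ never vanishes, in particular if $\Phi=\tau+p(x,y)$, then $E$ has measure zero.*

*(d) For almost every $\theta\in E$, $Q_\theta$ has a stationary point $(x,y)$ such that $x$ is feasible and is not a KKT point of (18).*

*(e) If $d=0$, then $E$ does not have full measure in any nonempty open subset of $\Theta$.*

*Proof.* Let $B$ be a closed ball with rational center and radius. Let $j\ge1$ be an integer such that the closed $1/j$-neighborhood $B_j$ of $B$ lies in $Y$. (If $d=0$, all these sets are a single point.) Let $E(B,j)$ be the set of $\theta$ for which some $y\in B$, called a witness, satisfies

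$$Q_\theta(x_\theta,y)\le Q_\theta(x,y')\quad\text{for all }\|x-x_\theta\|\le1/j,\ y'\in B_j.\tag{20}$$

These countably many sets are closed in $\Theta$, and they cover $E$. Define
$$V(a,t)=\min_{y\in B_j}\Phi(0,a,y,t),\qquad \Gamma=\{(a,t):\nabla\Phi(0,a,y,t)=0\text{ for some }y\in Y\}.$$
The function $V$ is locally Lipschitz, and $\Gamma$ is a countable union of compact sets.

Suppose that $(a,t,\lambda)$ and $(a,t,\lambda')$ both lie in $E(B,j)$, with $\lambda\ne\lambda'$. In both cases the left side of (20) equals $V(a,t)$, so a witness $y$ for one is a witness for the other. The first-order conditions at $(0,a,y,t)$ read
$$\nabla_u\Phi=\lambda\,\partial_\tau\Phi=\lambda'\,\partial_\tau\Phi,\qquad\nabla_z\Phi=0,\qquad\nabla_y\Phi=0.$$
Hence

$$\nabla\Phi(0,a,y,t)=0.\tag{21}$$

(a) We show that no interior point $\theta_0=(a_0,t_0,\lambda_0)$ of $E(B,j)$ belongs to $E$. Choose open balls $W\ni(a_0,t_0)$ and $W'\ni\lambda_0$ with $W\times W'\subset E(B,j)$.

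At each $(a,t)\in W$, the function $\Phi(0,\cdot,y,\cdot)$, with $y$ a witness, touches $V$ from above. By (21) its gradient there is zero. So $\nabla V=0$ wherever $V$ is differentiable in $W$. Being locally Lipschitz, $V$ equals a constant $V_0$ on $W$.

For $(u,z)$ near $(0,a_0)$, the parameter $\theta'=(z,\ t_0+\|z-a_0\|^2,\ \lambda_0)$ lies in $W\times W'$, and $f_{\theta_0}(u,z)=f_{\theta'}(u,z)$. By (20) for $\theta'$,
$$Q_{\theta_0}(u,z,y')=Q_{\theta'}(u,z,y')\ge V_0\quad\text{for all }y'\in B_j.$$
Equality holds when $u=0$ and $y'$ is a witness for $\theta'$. Thus every point $(0,z)$ near $x_{\theta_0}$ is the $x$-component of a local minimizer of $Q_{\theta_0}$, and $\theta_0\notin E$.

So $E$ is contained in the union of the boundaries of the closed sets $E(B,j)$. Each boundary is nowhere dense, which proves (a).

(b) The quantifiers in (20) range over compact balls. If $\Phi$ is analytic, the intersection of $E(B,j)$ with any compact box in $\Theta$ is therefore definable in the o-minimal structure $\mathbb R_{\rm an}$. The boundary of a definable set has dimension less than that of the ambient space, and hence measure zero [18]. The inclusion established in (a) now gives (b).

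(c) If $(a,t)\notin\Gamma$, then by (21) each $E(B,j)$ contains at most one point of the form $(a,t,\lambda)$. Fubini's theorem gives, for any $C^1$ function $\Phi$,

$$(a,t)\in\Gamma\quad\text{for almost every }(a,t,\lambda)\in E.\tag{22}$$

Under the assumption of (c), $\Gamma$ is empty.

(d) Fix a unit vector $b\in\mathbb R^{n-m}$ and put $\xi_k=(b/k,1/k^2)$. For each bounded measurable $\Gamma_0\subset\Gamma$, the measure of $\Gamma_0\setminus(\Gamma_0-\xi_k)$ tends to zero, by the continuity of translation in $L^1$. So for almost every $(a,t)\in\Gamma$ there is $k$ with $(a,t)+\xi_k\in\Gamma$. By (22), this holds for almost every $\theta\in E$.

The feasible point $x=(0,a+b/k)$ has $f_\theta(x)=t+1/k^2$. Hence $\nabla\Phi(x,y,f_\theta(x))=0$ for some $y$, and $(x,y)$ is stationary for $Q_\theta$. Since $\nabla_zf_\theta(x)\ne0$, the point $x$ is not a KKT point.

(e) If $d=0$, then $\Gamma$ is closed. Suppose that $E$ has full measure in a product of open balls $W\times W'$. Then $W\subset\Gamma$ by (22), so $\Phi(0,\cdot,\cdot)$ is constant on $W$.

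Take $\theta\in E\cap(W\times W')$. The function $Q_\theta(0,z)$ is constant for $z$ near $a$. All these points $(0,z)$ are therefore local minimizers along with $x_\theta$, which contradicts $\theta\in E$. □

Statements (a)–(d) persist under countable unions, so they also cover families $\Phi_\sigma$ that are required to be exact only for all sufficiently large $\sigma$. By Theorem 4, the function (5) has a set $E$ of full measure. Theorem 7(a) shows that no function of the form (19) can have $E=\Theta$. Part (b) shows that $C^\infty$ cannot be improved to analytic, and part (e) shows that a single function needs an additional variable to reach full measure. Finally, part (c) shows that the singularity at $\varepsilon=0$ of the functions in [1, 7] cannot be smoothed out while they remain additive in $f$.
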